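\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{center}\huge{Global Game Selection When Players Keep Observing Each Other's Observations}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\emph{\textbf{Abstract:} Players collect private signals for $T$ rounds and then play a finite game. Each signal may depend on an unknown fundamental and on everybody's current and previous-round signals. We allow any finite-state protocol whose transition probabilities are smooth in the fundamental and bounded away from zero, and which lets each player estimate the fundamental at rate $T^{-1/2}$. We prove that global game selection holds for all such protocols as $T\to\infty$, if the fundamental is continuous or lies on a grid of mesh $o(T^{-1/2})$. On a connected open region in which an equilibrium is risk-dominant, and which contains a game solvable by iterated dominance, that equilibrium becomes the only rationalizable outcome. The result extends to many players and actions under a monotone potential condition, and the fundamental may have any finite dimension. Signals need not be additive, monotone or independent. If the mesh is much larger than $T^{-1/2}$, every uniformly strict equilibrium survives instead. An example shows that the condition $o(T^{-1/2})$ cannot be weakened.}\\
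\textbf{Keywords: Coordination Games, Equilibrium Selection, Global Games, Secondary Signals}

\section{Introduction}

Coordination games usually have several equilibria, and small private doubts about payoffs can remove all but one. This is the lesson of Rubinstein (1989) and Carlsson and van Damme (1993). Both papers derive it for a special kind of information: a player sees one message count, or the fundamental plus an error. Grafenhofer and Kuhle (2015) object that players also see something of what the others have seen. They add \emph{secondary signals} of this kind to the electronic mail game. When these are precise, players can coordinate on many equilibria, which differ in how the two kinds of signals are weighted. The authors leave open what happens when the fundamental is continuous.

Behind this lies a more general question. Suppose that players watch the fundamental and one another for a long time, and receive signals about signals of ever higher order. They end up with a large stock of correlated private information, and with very many ways to evaluate it. Can they use it to escape the risk-dominant equilibrium?

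We answer this question for noisy finite-state protocols in which the fundamental is learned at the usual statistical rate. With a continuous fundamental and the usual dominance regions, they cannot. However small the fixed probability with which players misread each other, the risk-dominant equilibrium is selected in the limit. The same holds in games with many players and actions for equilibria that we call \emph{potential-dominant}. The outcome changes when the fundamental is discrete on the scale of the players' estimation error. After $T$ rounds this error is of order $T^{-1/2}$. A much finer grid of fundamentals gives uniqueness, and a much coarser grid sustains every uniformly strict equilibrium. The protocol can be the same in both cases.

The usual argument for selection shifts every player's signal by a common amount, which leaves beliefs about the others almost unchanged. Here there is nothing to shift. A type is a string of $T$ symbols, there need be no order on types and no sufficient statistic of fixed dimension, and a strategy may use the entire string. A central limit theorem for the players' estimates does not control such strategies. Our main step is to construct a substitute for the shift. We redraw about $\sqrt T$ short pieces of the joint history, so that it looks as if it came from a slightly different fundamental. We then show that each player can predict, from his own string alone, how this would change his beliefs.

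\medskip
The closest results are in the global games literature. Carlsson and van Damme (1993) treat $2\times2$ games with a multidimensional fundamental and additive, possibly correlated, errors. Frankel, Morris and Pauzner (2003) treat supermodular games with a scalar fundamental and independent additive errors, and show that local potential maximizers are selected under a concavity condition. Oury (2013) studies multidimensional versions of that model. Morris, Shin and Yildiz (2016) give conditions for selection that are stated directly in terms of rank beliefs. Mahdavifar et al.\ (2015) study threshold equilibria when agents share their signals with noise. Grafenhofer and Kuhle (2021) obtain multiplicity from private signals about equilibrium \emph{actions}, which we do not consider. We know of no earlier selection theorem for signal processes with general serial and mutual dependence.

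A second literature asks whether accumulated signals produce approximate common knowledge. Cripps et al.\ (2008) prove that they do when the states and signals are finite and the rounds are independent and identically distributed. Frick, Iijima and Ishii (2023) determine the speed. Steiner and Stewart (2011), Cripps et al.\ (2013) and Rospuskova, Tamuz and Zhang (2026) show how timing, serial dependence and network structure can prevent it.\footnote{As we recall, Frick, Iijima and Ishii (2023) credit an unpublished 2018 paper by Dogan with showing that common learning can fail with a continuum of states. We have not consulted that paper.} A failure of common learning does not by itself determine which equilibrium is played, and that is our concern.

We borrow several ideas. Our condition on payoffs is a variant of the monotone potentials of Morris and Ui (2005), in the strict form of Oyama, Takahashi and Hofbauer (2008). Adding up incentive constraints in the order in which players switch goes back to Kajii and Morris (1997), and is developed in Oyama and Takahashi (2020) and Morris, Oyama and Takahashi (2024). Magnifying a neighborhood of size $T^{-1/2}$ is Le Cam's method; see van der Vaart (1998).

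Section \ref{model} describes the game and treats coarse fundamentals. Section \ref{fine} presents the selection theorem, and Section \ref{disc} discusses its scope. The probabilistic estimates are in the appendices.

\section{A game of mutual observation}\label{model}

There are $n\ge2$ players with finite action sets $A_i$. Payoffs $u_i(a,\theta)$ are continuous in a fundamental $\theta\in\Theta=[0,1]^d$. Fix a continuous, strictly positive density $\pi$ on $\Theta$ and, for each horizon $T$, a \emph{mesh} $\Delta_T\in[0,1]$. If $\Delta_T=0$, then $\theta$ has density $\pi$. Otherwise $\theta$ is drawn from the grid $\Theta\cap\Delta_T\mathbb Z^d$ with probabilities proportional to $\pi$.

In round $t=1,\dots,T$, nature draws a state $Y_t=(Y_{0t},Y_{1t},\dots,Y_{nt})$ from a finite product set. Player $i$ sees $Y_{it}$, and nobody sees $Y_{0t}$. Given $\theta$, the states form a Markov chain with transition probabilities $Q_{t,\theta}(y,y')$, where $Q_{1,\theta}$ is the initial distribution. We write $P_\theta$ for its law, which is defined for every $\theta\in\Theta$. Player $i$'s \emph{record} is $X_i=(Y_{i1},\dots,Y_{iT})$, and $X_{-i}$ collects all remaining coordinates. After round $T$ the players act simultaneously. The prior and the protocol are common knowledge.

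The state sets and transition probabilities may depend on $t$ and $T$. We assume throughout that the following hold, with bounds independent of $t$ and $T$.
\begin{description}
\item[(N) Noise.] There is $\eta>0$ such that $Q_{t,\theta}(y,y')\ge\eta$ for all $\theta,y,y'$.
\item[(S) Smoothness.] $Q_{t,\theta}(y,y')$ is twice continuously differentiable in $\theta$, with bounded first and second derivatives.
\item[(L) Learning.] Each player has an estimator $\hat\theta_i(X_i)$ such that, for every $k$,
$\sup_{T,\theta}E_\theta|\sqrt T(\hat\theta_i-\theta)|^k<\infty$.
\end{description}
Thus a player may see a garbled copy of what another player saw a round earlier, which may itself have been a garbled copy of a third player's signal, and so on. Assumption (N) requires only that every such observation can be wrong.

\medskip\noindent\textbf{Example.} Let $n=2$ and $d=1$. Action $A$ pays $0$. Action $B$ pays $3\theta-1$ if the other player chooses $B$, and $3\theta-2$ if he does not. Both $(A,A)$ and $(B,B)$ are strict equilibria for $\frac13<\theta<\frac23$, and $(A,A)$ is risk-dominant for $\theta<\frac12$. In each round, each player receives a binary \emph{primary} signal, which equals $1$ with probability $(1+\theta)/3$. He also receives a \emph{secondary} signal, which is the other player's primary signal, flipped with probability $\psi\in(0,\frac12]$. Primary signals and flips are independent given $\theta$. Assumptions (N) and (S) are immediate, and (L) follows from Hoeffding's inequality.

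\medskip
Let $R_i(X_i)\subseteq A_i$ be the nonempty set of interim correlated rationalizable actions (Dekel, Fudenberg and Morris, 2007). It contains every action that this type uses in any Bayes--Nash equilibrium. We need one property of these sets. Each action in $R_i(X_i)$ is a best response to a conjecture about $(\theta,X_{-i},a_{-i})$ that agrees with $i$'s posterior and under which $a_j\in R_j(X_j)$ for all $j\ne i$.

\subsection{Coarse fundamentals}

As a benchmark, we record that precise information produces multiplicity when the grid is coarse. Call a Nash equilibrium \emph{$\kappa$-strict} if every unilateral deviation loses at least $\kappa$.

\begin{prop}\label{coarse}
Let $\Delta_T\sqrt T\to\infty$ and fix $\kappa>0$. For each $T$, choose any set of grid points and, at each chosen point $\theta$, any $\kappa$-strict equilibrium $a^T(\theta)$ of the complete information game. Then there are Bayes--Nash equilibria in which $a^T(\theta)$ is played with $P_\theta$-probability tending to one, uniformly over the chosen points.
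\end{prop}
\begin{proof}See Appendix \ref{Acoarse}.\end{proof}

In the example, the players can therefore switch from $A$ to $B$ at any threshold in $(\frac13,\frac23)$. This parallels the finding of Grafenhofer and Kuhle (2015). For a fixed grid and independent, identically distributed rounds, it follows from Cripps et al.\ (2008) and Monderer and Samet (1989).

\section{Fine fundamentals}\label{fine}

We call $a^*$ \emph{potential-dominant} at $\theta$ if there are linear orders on the action sets, and a function $v$ on action profiles, with two properties.
\begin{enumerate}[label=(\roman*)]
\item $v$ has increasing differences in $(a_i,a_{-i})$ for every $i$, and $a^*$ is its unique maximizer.
\item For every $i$ and every belief $\sigma$ over $a_{-i}$, each best response to $\sigma$ at $\theta$ lies between the smallest maximizer of $v(\cdot,\sigma)$ on $\{a_i\le a_i^*\}$ and the largest maximizer of $v(\cdot,\sigma)$ on $\{a_i\ge a_i^*\}$.
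\end{enumerate}
The orders and $v$ may depend on $\theta$. Taking $\sigma$ concentrated on $a^*_{-i}$ shows that $a^*$ is a strict equilibrium. The definition covers two familiar cases.

First, suppose that $a_i^*$ is the only best response whenever $\sigma(a^*_{-i})>p_i$, where $p_i\ge0$ and $\sum_ip_i<1$. Make each $a_i^*$ the lowest action, and take $v(a)=\one\{a=a^*\}-\sum_ip_i\one\{a_i=a_i^*\}$. This covers strict $\mathbf p$-dominant equilibria with $\sum_ip_i<1$ in arbitrary finite games, and in particular strict risk dominance in $2\times2$ games. Second, the unique potential maximizer of a supermodular weighted potential game is potential-dominant, with $v$ the potential.

Our main result is the following.

\begin{prop}\label{main}
Assume (N), (S), (L) and $\Delta_T\sqrt T\to0$, which includes the continuous case $\Delta_T=0$. Let $O\subseteq(0,1)^d$ be open and connected. Suppose that $a^*$ is potential-dominant at every $\theta\in O$, and that at some point of $O$ it is the only profile surviving iterated deletion of strictly dominated actions. Then
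$$P_\theta\big(R_i(X_i)=\{a_i^*\}\text{ for all }i\big)\longrightarrow1\qquad\text{as }T\to\infty,$$
uniformly on compact subsets of $O$.
\end{prop}

In the example, take $O=(0,\frac12)$ and then $O=(\frac12,1)$. For every $\psi>0$, all equilibria converge to $(A,A)$ below $\frac12$ and to $(B,B)$ above it. This includes equilibria in which the two players weight their signals differently.

The proof magnifies the model around a point at which selection would fail. The next proposition describes the magnified model. In it, $z$ stands for $\sqrt T(\theta-\theta_T)$, and $\|\cdot\|$ is total variation distance.

\begin{prop}\label{limit}
Let $\Delta_T\sqrt T\to0$, let $\theta_T\to\theta^*\in(0,1)^d$ along a sequence of horizons, and let $e\in\R^d$ with $|e|\le1$. There are a subsequence and probability measures $\mu_z$, $z\in\R^d$, for variables
$$\xi_i=(r_i,\hat z_i,g_{i,0},g_{i,1},\dots),\qquad i=1,\dots,n,$$
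with the properties below. Here $r_i$ is a nonempty subset of $A_i$, $\hat z_i\in\R^d$, and each $g_{i,k}$ is a distribution over the possible values $\varrho$ of $r_{-i}$. We write $E_z$ for expectation under $\mu_z$.
\begin{enumerate}[label=(\alph*)]
\item The law of $(R_i(X_i))_i$ under $P_{\theta_T+z/\sqrt T}$ converges to that of $(r_i)_i$ under $\mu_z$. Moreover, $\|\mu_z-\mu_{z'}\|\le C|z-z'|$, and $\sup_zE_z|\hat z_i-z|^k<\infty$ for every $k$.
\item If $\int E_z|f(\xi_i)|\,dz<\infty$, then for every $\varrho$,
$$\int E_z\big[f(\xi_i)\one\{r_{-i}=\varrho\}\big]dz=\int E_z\big[f(\xi_i)g_{i,0}(\varrho)\big]dz.$$
\item Almost surely under each $\mu_z$, every $a_i\in r_i$ is a best response at $\theta^*$ to some conjecture about $(\varrho,a_{-i})$ under which $\varrho$ has law $g_{i,0}$ and $a_j\in\varrho_j$ for all $j\neq i$.
\item If $i\ne j$, and events $N_i,N_j$ are determined by $\xi_i,\xi_j$ and have $\mu_z$-probability at most $\delta<1$, then $\mu_z(N_i\cap N_j)\le\beta(\delta)\big(\mu_z(N_i)+\mu_z(N_j)\big)$.
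\item The law of $(g_{i,k+1})_{i,k}$ under $\mu_z$ equals the law of $(g_{i,k})_{i,k}$ under $\mu_{z-e}$.
\end{enumerate}
The constant $C$ and the function $\beta$ do not depend on $(\theta_T)$ or $e$, and $\beta(\delta)\to0$ as $\delta\to0$.
\end{prop}
\begin{proof}See Appendix \ref{Alimit}.\end{proof}

By (b), $g_{i,0}$ is player $i$'s belief under a flat prior. Property (e) supplies the missing shift: $g_{i,k}$ is the belief he would have held had the fundamental been $z-ke$.

\begin{proof}[Proof of Proposition \ref{main}]
Let $m_T(\theta)=\sum_iP_\theta(R_i(X_i)\ne\{a_i^*\})$, which is continuous in $\theta$. Call a closed ball of positive radius \emph{good} if $m_T\to0$ uniformly on it. In the magnified model, write $m(z)=\sum_i\mu_z(r_i\ne\{a_i^*\})$.

\medskip\noindent\emph{1. There is a good ball.} Take a small ball in $O$ on which one fixed sequence of deletions of strictly dominated actions leads to $a^*$. Let $A_i^k$ be the actions left after $k$ steps. If the ball is not good, it contains a convergent sequence $\theta_T$ with $m_T(\theta_T)$ bounded away from zero. Apply Proposition \ref{limit} with $e=0$. Suppose that $r_j\subseteq A_j^k$ almost surely, for all $j$ and $z$. By (b) and (c), $r_i\subseteq A_i^{k+1}$ almost surely for almost every $z$, and by (a) for every $z$. Induction gives $m(0)=0$, a contradiction.

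\medskip\noindent\emph{2. Reduction to a half-space.} We claim that a closed ball $\mathbb B\subset O$ is good if some smaller concentric ball is good. The claim implies that the centers of good balls form an open and relatively closed subset of $O$. By step 1 and connectedness this subset is $O$, and the proposition follows by compactness.

Suppose that $\mathbb B$ is not good. Since $a^*$ is a strict equilibrium on the compact set $\mathbb B$, there is $q>0$ such that, throughout $\mathbb B$, $a_i^*$ is the only best response when $a^*_{-i}$ has probability above $1-q$. Choose $\varepsilon\in(0,1)$ so small that $2n\beta(\varepsilon)\le q/2$ and $\max_{\mathbb B}m_T\ge\varepsilon$ for infinitely many $T$.

For these $T$, let $\theta_T$ be a point closest to the center at which $m_T\ge\varepsilon$. For large $T$ it lies outside the smaller ball, and $m_T(\theta_T)=\varepsilon$. Pass to a subsequence along which $\theta_T\to\theta^*$. Use orthonormal coordinates for $z$ whose first basis vector $e_1$ points from the center to $\theta^*$.

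Let $v$ be a potential at $\theta^*$. Identify each $A_i$ with an interval of integers in which $a_i^*=0$, and normalize $v(0)=0$. Choose $c>0$ such that $v(a)\le-c\sum_i|a_i|$ for all $a$, and let $V=\max|v|$. Apply Proposition \ref{limit} with $e=he_1$. The number $h\in(0,1]$ will be fixed in step 4, in terms of $c,V,C,\beta$ and the sizes of the game only. If $z_1<0$, then $\theta_T+z/\sqrt T$ is eventually closer to the center than $\theta_T$. Hence
\begin{equation}\label{front}
m(0)=\varepsilon,\qquad m(z)\le\varepsilon\quad\text{whenever }z_1\le0 .
\end{equation}
We will derive $m(0)=0$.

Write $r_j^+=\max(r_j\cup\{0\})$, and similarly $\varrho_j^+$. Let $b_i(g)$ be the largest maximizer of $\sum_\varrho g(\varrho)v(a_i,\varrho^+)$ over $a_i\ge0$. By (c), (ii) and increasing differences,
\begin{equation}\label{dom}
r_i^+\le b_i(g_{i,0})\qquad\text{almost surely.}
\end{equation}

\noindent\emph{3. Deviations die out deep in the half-space.} Let $z^0$ have first coordinate $-D$, with $D$ large, and let $B_\rho$ be the ball of radius $\rho$ around $z^0$. We write $O(D^{-\infty})$ for a term that is $O(D^{-k})$ for every $k$, uniformly in $z^0$ and in $\rho\le D$.

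Let $N_i$ be an event determined by $\xi_i$ on which $g_{i,0}$ gives probability at least $q_0>0$ to some $r_j$ differing from $\{0\}$. Apply (b) to the indicator of $N_i\cap\{\hat z_i\in B_{\rho+\sqrt D}\}$. The moment bounds in (a) let us replace the restriction on $\hat z_i$ by restrictions on $z$, which gives
\begin{equation}\label{ball}
q_0\int_{B_\rho}\mu_z(N_i)\,dz\le\sum_{j\ne i}\int_{B_{\rho+2\sqrt D}}\mu_z\big(N_i\cap\{r_j\ne\{0\}\}\big)\,dz+O(D^{-\infty}).
\end{equation}
By (c), we may take $N_i=\{r_i\ne\{0\}\}$ and $q_0=q$. Put $M(\rho)=\int_{B_\rho}m$. Summing over $i$, and using (d) and \eqref{front}, we obtain
$$M(\rho)\le\tfrac12M(\rho+2\sqrt D)+O(D^{-\infty})\qquad\text{if }\rho+2\sqrt D\le D.$$
Iterate this $\lfloor\sqrt D/4\rfloor$ times from $\rho=D/2$. Since $M(D)=O(D^d)$, we get $M(D/2)=O(D^{-\infty})$.

Because $0$ is the unique maximizer of $v$, the event $N_i=\{b_i(g_{i,0})>0\}$ also qualifies, for some $q_0>0$. With $\rho=1$, inequality \eqref{ball} shows that $\int_{B_1}\mu_z(N_i)\,dz=O(D^{-\infty})$. The integrand is Lipschitz in $z$, so
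\begin{equation}\label{decay}
\mu_{z^0}\big(b_i(g_{i,0})>0\big)=O(D^{-\infty}).
\end{equation}

\noindent\emph{4. Players switch one at a time.} Define
$$F_i=\max_{k\ge0}b_i(g_{i,k}),\qquad F_i'=\max_{k\ge1}b_i(g_{i,k}),\qquad J_i=\one\{F_i>F_i'\},$$
and put $U(z)=\sum_iE_zJ_i$. By (e), the profile $F'$ under $\mu_z$ has the law of $F$ under $\mu_{z-e}$. Also, $\mu_z(F_i>0)\le\sum_{k\ge0}\mu_{z-ke}(b_i(g_{i,0})>0)$. By \eqref{decay}, both $E_zF_i$ and $U(z)$ vanish faster than any power of $|z_1|$ as $z_1\to-\infty$, uniformly in the other coordinates. By (a),
\begin{equation}\label{rare}
E_zJ_i\le E_zF_i-E_{z-e}F_i\le C_1h,\qquad C_1:=C\max_j|A_j|.
\end{equation}

Let $G_i=v(F_i,r^+_{-i})-v(F_i',r^+_{-i})$, so that $|G_i|\le VJ_i$. By \eqref{dom} and increasing differences, $G_i\le v(F)-v(F_i',F_{-i})$. If at most one $J_i$ equals $1$, these upper bounds sum to $v(F)-v(F')$. In every case, therefore,
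$$\sum_iG_i\le v(F)-v(F')+(n+1)V\sum_{i\ne j}J_iJ_j .$$
By (d) and \eqref{rare}, the expectation of the last term is at most $2n(n+1)V\beta(C_1h)U(z)$. Fix $h$ so small that this is at most $cU(z)/2$. The function
$$\Psi(z)=E_z\Big[v(F)+c\sum_iF_i\Big]$$
is nonpositive, and it satisfies
\begin{equation}\label{tele}
\Psi(z)-\Psi(z-e)\ge\sum_iE_zG_i+\frac c2\,U(z).
\end{equation}

\noindent\emph{5. Adding up the incentives.} Let $z^\flat=(\max\{z_1,0\},z_2,\dots,z_d)$. For $\alpha\in(0,1]$, put $w(z)=(1+\alpha|z^\flat|)^{-d-1}$. By the decay in step 4, every term of \eqref{tele} is integrable against $w$. Since $w$ is nonincreasing in $z_1$ and $\Psi\le0$,
$$\int w(z)\big(\Psi(z)-\Psi(z-e)\big)dz=\int\big(w(z)-w(z+e)\big)\Psi(z)\,dz\le0 .$$
Hence
\begin{equation}\label{neg}
\frac c2\int wU\le-\sum_i\int w(z)E_zG_i\,dz .
\end{equation}

We now replace $w(z)$ by the weight $w(\hat z_i)$, which player $i$ knows. There is $\gamma>0$, independent of $\alpha$, such that
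$$|\hat z_i-z|\le\gamma\big(\alpha^{-1}+|z^\flat|\big)\quad\Longrightarrow\quad|w(\hat z_i)-w(z)|\le\frac c{4V}\,w(z).$$
By (a), the condition on the left fails with probability at most a constant times $(\alpha^{-1}+|z^\flat|)^{-2d-2}$. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{swap}
\sum_i\int E_z\big[|w(\hat z_i)-w(z)|J_i\big]dz\le\frac c{4V}\int wU+C'\int\frac{U(z)^{1/2}\,dz}{(\alpha^{-1}+|z^\flat|)^{d+1}} .
\end{equation}
The last integral is finite, and it tends to zero as $\alpha\to0$ by dominated convergence. In particular, $\int E_z[w(\hat z_i)J_i]\,dz<\infty$.

When $J_i=1$, we have $F_i=b_i(g_{i,0})$. This action is then at least as good as $F_i'$ for the payoff $v$ under the belief $g_{i,0}$. Since $F_i$, $F_i'$ and $\hat z_i$ are determined by $\xi_i$, property (b) yields $\int E_z[w(\hat z_i)G_i]\,dz\ge0$. Together with \eqref{neg} and \eqref{swap}, this shows that $\frac c4\int wU\to0$ as $\alpha\to0$. But $w$ increases to $1$ and $U$ is continuous, so $U\equiv0$.

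It follows that $E_0F_i=E_{-ke}F_i$ for every $k$, and letting $k\to\infty$ gives $E_0F_i=0$. By \eqref{dom}, $r_i$ contains no positive action, $\mu_0$-almost surely. Reversing all the orders preserves (i), (ii) and the choice of $h$, so $r_i$ contains no negative action either. Thus $m(0)=0$, contradicting \eqref{front}.
\end{proof}

To interpret the proof, imagine lowering the fundamental and recording the last moment at which each player is still willing to deviate from $a^*$. If these moments differ across players, their incentives to deviate add up to at most a difference in the potential, and that difference favors $a^*$. Players could escape this accounting by switching \emph{together}. Property (d) prevents it: switching within a short interval is a rare event, and no way of evaluating noisy records lets two players recognize the same rare event. On a coarse grid there are no short intervals, and players do switch together.

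Our last result shows that the restriction on the mesh is exactly what is needed.

\begin{prop}\label{sharp}
In the example with $\psi=\frac12$, the conclusion of Proposition \ref{main} for $O=(0,\frac12)$ and $a^*=(A,A)$ holds if and only if $\Delta_T\sqrt T\to0$.
\end{prop}
\begin{proof}See Appendix \ref{Asharp}.\end{proof}

\section{Discussion}\label{disc}

Precise private information leads to multiplicity in Grafenhofer and Kuhle (2015), and to uniqueness in Carlsson and van Damme (1993). The two models differ both in what players observe and in whether the fundamental is discrete. We have varied these features separately. Among protocols that satisfy (N), (S) and (L), the resolution of the fundamental decides whether a potential-dominant equilibrium is selected, in both of the regimes we have studied. What players observe about each other does not affect this. Since the protocol may change with $T$, the convergence in Proposition \ref{main} is even uniform over all protocols that obey the same bounds.

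The results have limits. Precision comes from accumulating observations, so our model does not contain the electronic mail game itself. Some noise is necessary: with $\psi=0$ the players in the example share one record, and both equilibria survive whenever their posterior mean lies in $(\frac13,\frac23)$. We do not determine how fast $\psi$ may vanish as $T$ grows, and we give no rate of convergence. Finally, we make no selection claim for games without a potential-dominant equilibrium. There the selection can depend on the noise even in the additive model (Frankel, Morris and Pauzner, 2003).

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}\small
\item Ahlswede, R. and G\'acs, P. (1976). Spreading of sets in product spaces and hypercontraction of the Markov operator. \emph{Annals of Probability}, 4.
\item Boucheron, S., Lugosi, G., and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
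\item Carlsson, H. and van Damme, E. (1993). Global games and equilibrium selection. \emph{Econometrica}, 61.
\item Cripps, M., Ely, J., Mailath, G., and Samuelson, L. (2008). Common learning. \emph{Econometrica}, 76.
\item Cripps, M., Ely, J., Mailath, G., and Samuelson, L. (2013). Common learning with intertemporal dependence. \emph{International Journal of Game Theory}, 42.
\item Dekel, E., Fudenberg, D., and Morris, S. (2007). Interim correlated rationalizability. \emph{Theoretical Economics}, 2.
\item Frankel, D., Morris, S., and Pauzner, A. (2003). Equilibrium selection in global games with strategic complementarities. \emph{Journal of Economic Theory}, 108.
\item Frick, M., Iijima, R., and Ishii, Y. (2023). Learning efficiency of multiagent information structures. \emph{Journal of Political Economy}, 131.
\item Grafenhofer, D. and Kuhle, W. (2015). Observing each other's observations in the electronic mail game. arXiv:1501.00882.
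\item Grafenhofer, D. and Kuhle, W. (2021). Observing actions in global games. arXiv:2111.10554.
\item Holley, R. and Stroock, D. (1989). Uniform and $L^2$ convergence in one dimensional stochastic Ising models. \emph{Communications in Mathematical Physics}, 123.
\item Kajii, A. and Morris, S. (1997). The robustness of equilibria to incomplete information. \emph{Econometrica}, 65.
\item Mahdavifar, H., Beirami, A., Touri, B., and Shamma, J. (2015). Global games with noisy information sharing. arXiv:1510.08204.
\item Monderer, D. and Samet, D. (1989). Approximating common knowledge with common beliefs. \emph{Games and Economic Behavior}, 1.
\item Morris, S., Oyama, D., and Takahashi, S. (2024). Implementation via information design in binary-action supermodular games. \emph{Econometrica}, 92.
\item Morris, S., Shin, H. S., and Yildiz, M. (2016). Common belief foundations of global games. \emph{Journal of Economic Theory}, 163.
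\item Morris, S. and Ui, T. (2005). Generalized potentials and robust sets of equilibria. \emph{Journal of Economic Theory}, 124.
\item Oury, M. (2013). Noise-independent selection in multidimensional global games. \emph{Journal of Economic Theory}, 148.
\item Oyama, D. and Takahashi, S. (2020). Generalized belief operator and robustness in binary-action supermodular games. \emph{Econometrica}, 88.
\item Oyama, D., Takahashi, S., and Hofbauer, J. (2008). Monotone methods for equilibrium selection under perfect foresight dynamics. \emph{Theoretical Economics}, 3.
\item Rospuskova, O., Tamuz, O., and Zhang, J. (2026). Local global games and network common learning. arXiv:2607.28821.
\item Rubinstein, A. (1989). The electronic mail game: Strategic behavior under ``almost common knowledge''. \emph{American Economic Review}, 79.
\item Steiner, J. and Stewart, C. (2011). Communication, timing, and common learning. \emph{Journal of Economic Theory}, 146.
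\item van der Vaart, A. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\item Zegarlinski, B. (1990). Log-Sobolev inequalities for infinite one dimensional lattice systems. \emph{Communications in Mathematical Physics}, 133.
\end{list}

\appendix

\section{Three inequalities for noisy chains}\label{Aineq}

In the appendices, $C$ denotes a constant that may change from line to line and never depends on $T$. Call a finite Markov chain \emph{$\eta$-noisy} if all its initial and transition probabilities are at least $\eta$. It has at most $1/\eta$ states in each round. Each transition contracts total variation by a factor of at most $1-\eta$. Consequently, two functions bounded by $1$ that depend on intervals of rounds at distance $s$ have covariance at most $4(1-\eta)^s$ in absolute value.

We will often use the following fact.
\begin{equation}\label{cond}
\text{Under $P_\theta(\cdot\mid X_i=x)$, the process $X_{-i}$ is an $\eta^2$-noisy chain.}
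\end{equation}
Indeed, its transition probability to $y'$ in round $t$ is proportional to an entry of $Q_{t,\theta}$ times the probability of $(x_{t+1},\dots,x_T)$ given $Y_t=(x_t,y')$. By (N), the second factor varies with $y'$ by a ratio of at most $1/\eta$.

For a function $g$ of a path $y$ and a set $I$ of rounds, let $\osc_Ig(y)$ be the largest difference between values of $g$ at two paths that agree with $y$ outside $I$. Let $\Ent(f)=E[f\log f]-Ef\log Ef$. Inequalities like the next one are known for one-dimensional spin systems (Holley and Stroock, 1989; Zegarlinski, 1990). We prove the version that we need.

\begin{lemma}\label{ls}
For every $\eta$-noisy chain and every function $g$ of its path, both $\Var g$ and $\Ent(g^2)$ are at most $C(\eta)\sum_tE(\osc_tg)^2$.
\end{lemma}
\begin{proof}
Write $Y_t=\Phi_t(Y_{t-1})$, where the values $\Phi_t(y)$ are independent across $t$ and $y$ and have laws $Q_t(y,\cdot)$. Each possible map has probability at least $p=\eta^{1/\eta}$. Let $Y^t$ be the path obtained by redrawing $\Phi_t$.

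Under a product measure, variance and entropy are at most the sums of their expected one-coordinate versions (Boucheron, Lugosi and Massart, 2013, Chapters 3 and 4). For one coordinate whose atoms are at least $p$, and an independent copy $g'$ of $g$, we have $\Ent(g^2)\le\Var(g^2)/Eg^2\le(2/p)E(g-g')^2$. It therefore suffices to bound $\sum_tE(g(Y^t)-g(Y))^2$.

Fix $t$. From round $t$ on, the paths $Y$ and $Y^t$ move independently until they meet, and afterwards they coincide. Let $H^s$ follow $Y^t$ through round $s$ and $Y$ thereafter. Then $H^{t-1}=Y$, $H^T=Y^t$, and
$$|g(H^s)-g(H^{s-1})|\le\one\{Y_s\ne Y_s^t\}\osc_sg(H^s).$$
For every path $y$ and every $s\ge t$,
$$P(H^s=y,\;Y_s\ne Y^t_s)\le\eta^{-1}(1-\eta)^{s-t+1}P(Y=y).$$
To see this, note that in each of the rounds $t,\dots,s$ the path $Y$ must avoid the prescribed state of $Y^t$, which it does with probability at most $1-\eta$. Passing from $Y^t$ to $Y$ after round $s$ changes one transition probability, by a factor of at most $1/\eta$. Hence, in $L^2$,
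$$\|g(Y^t)-g(Y)\|_2\le\eta^{-1/2}\sum_{s\ge t}(1-\eta)^{(s-t+1)/2}\|\osc_sg\|_2 .$$
Square, sum over $t$, and apply Young's convolution inequality.
\end{proof}

The second lemma says that a belief about the others cannot be sensitive to many rounds at once, however complicated the event in question.

\begin{lemma}\label{smooth}
Draw $\theta$ from a distribution whose support has diameter at most $R/\sqrt T$, and then draw $Y$ from $P_\theta$. Let $f$ be a function of $X_{-i}$, and let $g(x)=E[f\mid X_i=x]$. If $I_1,I_2,\dots$ are disjoint intervals of at most $\ell$ rounds each, then for every $x$,
$$\sum_b\big(\osc_{I_b}g(x)\big)^2\le C(\ell,R)\Var(f\mid X_i=x).$$
\end{lemma}
\begin{proof}
Choose $x^b$, agreeing with $x$ outside $I_b$, such that $|g(x^b)-g(x)|\ge\frac12\osc_{I_b}g(x)$. Let $\varphi_b=P_\theta(x^b,X_{-i})/P_\theta(x,X_{-i})$. This is a ratio of products of at most $\ell+1$ transition probabilities. It is bounded above and away from zero, has a bounded gradient in $\theta$, and depends only on the rounds in and next to $I_b$. From now on all moments are conditional on $X_i=x$. Bayes' rule gives
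$$g(x^b)-g(x)=\Cov(f,\varphi_b)/E\varphi_b .$$

We claim that $\Var(\sum_bc_b\varphi_b)\le C\sum_bc_b^2$ for all real $c_b$. Conditionally on $\theta$, this follows from \eqref{cond} and the decay of covariances. The same decay shows that
$$\nabla_\theta E_\theta\varphi_b=E_\theta\nabla_\theta\varphi_b+\sum_t\Cov_\theta\big(\varphi_b,\nabla_\theta\log Q_{t,\theta}(Y_{t-1},Y_t)\big)$$
is bounded. There are at most $T$ intervals. So $E_\theta\sum_bc_b\varphi_b$ varies over the support by at most $CR\sum_b|c_b|/\sqrt T\le CR(\sum_bc_b^2)^{1/2}$. The claim follows from the law of total variance.

Now take $c_b=\Cov(f,\varphi_b)$. Then
$$\sum_bc_b^2=\Cov\Big(f,\sum_bc_b\varphi_b\Big)\le\Big(C\Var f\sum_bc_b^2\Big)^{1/2},$$
so $\sum_bc_b^2\le C\Var f$.
\end{proof}

For independent, identically distributed rounds, the third lemma also follows from the hypercontractivity results of Ahlswede and G\'acs (1976).

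\begin{lemma}\label{small}
Let $f(X_i)$ and $f'(X_{-i})$ take values in $[0,1]$, and let $E_\theta f\le\delta<1$. Then
$$E_\theta[ff']\le\beta(\delta)\,(E_\theta f+E_\theta f'),\qquad\beta(\delta):=C/\sqrt{\log(1/\delta)},$$
where $C$ does not depend on $\theta$.
\end{lemma}
\begin{proof}
Drop the subscript $\theta$, and put $g=E[f'\mid X_i]$. Lemmas \ref{ls} and \ref{smooth} give $\Ent(g^2)\le CEf'$, and clearly $Eg^2\le Ef'$. Jensen's inequality gives $E[g^2\chi]\le\Ent(g^2)+Eg^2\log Ee^\chi$ for any function $\chi$. Take $\chi=f\log(1/\delta)$, for which $Ee^\chi\le1+Ef/\delta\le2$. Then $E[fg^2]\le CEf'/\log(1/\delta)$. Finally, $E[ff']=E[fg]\le(Ef)^{1/2}(E[fg^2])^{1/2}$.
\end{proof}

\section{Proof of Proposition \ref{coarse}}\label{Acoarse}

Payoffs are bounded, so we can choose $p\in(\frac12,1)$ with the following property: $a_i^T(\theta)$ is a best response whenever $i$ gives probability at least $p^2$ to the fundamental being $\theta$ and the others playing $a^T_{-i}(\theta)$. For a grid point $\theta$, let $D_i$ be the set of records whose posterior probability of $\theta$ is below $p$.

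Let $\bar\theta_i$ be a grid point nearest to $\hat\theta_i$. By (L), $P_{\theta'}(\bar\theta_i=\theta)\le C(\sqrt T|\theta-\theta'|)^{-d-1}$ for distinct grid points $\theta,\theta'$. Since $\pi$ is bounded above and away from zero, Bayes' rule gives $P_\theta(x)\le C\sum_{\theta'\ne\theta}P_{\theta'}(x)$ for $x\in D_i$. Hence, uniformly in $\theta$,
$$P_\theta(D_i)\le P_\theta(\bar\theta_i\ne\theta)+C\sum_{\theta'\ne\theta}P_{\theta'}(\bar\theta_i=\theta)\le C(\Delta_T\sqrt T)^{-d-1}\to0 .$$

Put $q=1-p$ and $D_i^0=D_i$. Define $D_i^{k+1}=D_i\cup N_i^k$, where
$$N_i^k=\{x:P_\theta(X_j\in D_j^k\text{ for some }j\ne i\mid X_i=x)>q\}.$$
Let $s_k=\sum_iP_\theta(D_i^k)$, and suppose that $s_k\le2s_0$. Markov's inequality gives $P_\theta(N_i^k)\le2s_0/q$. Lemma \ref{small} then gives $qP_\theta(N_i^k)\le\beta(2s_0/q)(P_\theta(N_i^k)+s_k)$. For large $T$, uniformly in $\theta$ and $k$, this implies $P_\theta(N_i^k)\le s_k/(2n)$. Thus $s_{k+1}\le2s_0$.

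The sets $D_i^k$ increase with $k$. Let $S_i(\theta)$ be the complement of their union. Then $\sum_iP_\theta(X_i\notin S_i(\theta))\le2s_0$. Each record in $S_i(\theta)$ gives probability at least $p^2$ to the event that the fundamental is $\theta$ and $X_j\in S_j(\theta)$ for all $j$. Since $p>\frac12$, the sets $S_i(\theta)$ are disjoint across $\theta$.

For each chosen point $\theta$, require the types in $S_i(\theta)$ to play $a_i^T(\theta)$, and take an equilibrium of the finite game among the remaining types. By the choice of $p$, the constrained types are also playing best responses.\qed

\section{Proof of Proposition \ref{limit}}\label{Alimit}

Write $P^T_z=P_{\theta_T+z/\sqrt T}$, $r_i=R_i(X_i)$ and $\hat z_i=\sqrt T(\hat\theta_i-\theta_T)$. Let $g_i(X_i)$ be player $i$'s posterior distribution of $r_{-i}$.

\medskip\noindent\emph{1. Local estimates.} By (N) and (S), the likelihood ratio of one transition under $z$ and $z'$ has conditional second moment at most $1+C|z-z'|^2/T$. So the likelihood ratio of the whole path has second moment at most $\exp(C|z-z'|^2)$. For functions $f$ with values in $[0,1]$, it follows that
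\begin{equation}\label{contig}
\|P_z^T-P_{z'}^T\|\le C|z-z'|,\qquad E_z^Tf\le\exp(C|z-z'|^2)\,(E^T_{z'}f)^{1/2}.
\end{equation}

Let $\Pi_T$ be the prior of $z$, multiplied by $T^{d/2}/\pi(\theta^*)$. Since $\Delta_T\sqrt T\to0$, it converges vaguely to Lebesgue measure and gives uniformly bounded mass to unit cubes. Let $\tau_R(X_i)$ be $i$'s posterior probability that $|z|>R$. Splitting according to whether $|\hat z_i|\le R/2$, and using (L), we find for $R\ge4$ that
$$\int_{|z|\le1}E^T_z\tau_R\,d\Pi_T\le\int_{|z|\le1}P_z^T\big(|\hat z_i|>\tfrac R2\big)\,d\Pi_T+\int_{|z|>R}P^T_z\big(|\hat z_i|\le\tfrac R2\big)\,d\Pi_T\le\frac CR .$$
By \eqref{contig}, for each fixed $z$,
\begin{equation}\label{tail}
\lim_{R\to\infty}\limsup_TE_z^T\tau_R=0 .
\end{equation}
Let $g_i^R$ be the posterior of $r_{-i}$ when the prior is conditioned on $|z|\le R$. Then $\|g_i-g_i^R\|\le\tau_R$, and Lemma \ref{smooth} applies to each coordinate of $g_i^R$.

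\medskip\noindent\emph{2. Redrawing blocks shifts the fundamental.} Fix $\ell\ge2$. Let $W=(W_b)_b$ be the states in rounds $\ell,2\ell,\dots$ and in round $T$. Let $I_b$ be the block of rounds strictly between $W_{b-1}$ and $W_b$, with $I_1$ the block before $W_1$. Given $W$, the blocks are independent. Block $b$ has a law $p_{b,\theta}$ that depends only on $W_{b-1}$ and $W_b$. Its atoms are at least $\eta^\ell$, and its first two derivatives in $\theta$ are bounded in terms of $\ell$.

Choose $\Lambda=\Lambda(\ell)$ so large that the probability distributions
$$\nu_b=p_{b,\theta_T}-\Lambda^{-1}\,e\cdot\nabla_\theta p_{b,\theta_T}$$
satisfy $\nu_b\ge p_{b,\theta_T}/2$. Put $\lambda=\Lambda/\sqrt T$. Let $K$ be the Markov kernel on paths that keeps $W$ and, independently for each $b$ with probability $\lambda$, replaces block $b$ by a draw from $\nu_b$. We claim that, for every $z$,
\begin{equation}\label{shift}
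\limsup_T\|P_z^TK-P^T_{z-e}\|\le C/\sqrt\ell,
\end{equation}
where $C$ does not depend on $\ell$ or $z$.

Under $P_z^TK$, the blocks are independent given $W$. By Taylor's formula their laws are
$$(1-\lambda)\,p_{b,\theta_T+z/\sqrt T}+\lambda\nu_b=p_{b,\theta_T+(z-e)/\sqrt T}+O(1/T).$$
Each block thus has chi-square divergence $O(T^{-2})$ from its law under $P^T_{z-e}$. So the conditional laws given $W$ are at distance $o(1)$, uniformly in $W$.

It remains to compare the two laws of $W$. This is an $\eta$-noisy chain with at most $T/\ell+1$ steps, and its transition matrices are products of the $Q_{t,\theta}$. When such a product is differentiated, each term contains one matrix whose rows sum to zero. Every later factor contracts these rows by $1-\eta$. The derivative is therefore bounded independently of $\ell$. The computation behind \eqref{contig} bounds the distance between the two laws by $C((T/\ell+1)/T)^{1/2}$. This proves \eqref{shift}.

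\medskip\noindent\emph{3. Each player can predict his new belief.} Let $Y=Y^{(0)},Y^{(1)},\dots$ be generated by repeated use of $K$. Let $X_i^{(k)}$ be $i$'s record in $Y^{(k)}$, and define
$$g_{i,k}(X_i)=E_0^T\big[g_i(X_i^{(k)})\mid X_i\big],$$
so that $g_{i,0}=g_i$. We claim that
\begin{equation}\label{predict}
\limsup_TE_0^T\big\|g_i(X_i^{(k)})-g_{i,k}(X_i)\big\|\le Ck/\sqrt\ell,
\end{equation}
again with $C$ independent of $\ell$.

The path $Y^{(k)}$ can be generated as follows. Given $Y$, draw independent candidates $Z_b\sim\nu_b$ for all blocks. Draw independent indicators $\omega_b$, each equal to $1$ with probability $\lambda_k=1-(1-\lambda)^k\le k\lambda$. Replace block $b$ by $Z_b$ when $\omega_b=1$.

Condition on $X_i=x$. Let $\Gamma$ be one coordinate of $g_i^R(X_i^{(k)})$, and let $o_b$ be the oscillation of that coordinate of $g_i^R$ over $I_b$, evaluated at $X_i^{(k)}$. By Lemma \ref{smooth}, $\sum_bo_b^2\le C(\ell,R)$. Also, $o_b$ does not depend on $\omega_b$.

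By \eqref{cond}, the pairs $(W_b,Z_b)$, with $i$'s coordinate of $W_b$ omitted, form an $(\eta^{\ell+2}/2)$-noisy chain that is independent of $\omega$. Given $\omega$, the variable $\Gamma$ is a function of this chain, and its oscillation in coordinate $b$ is at most $\omega_bo_b$. Lemma \ref{ls} gives
$$E\Var(\Gamma\mid\omega)\le C(\ell)\sum_bE[\omega_bo_b^2]=C(\ell)\lambda_k\sum_bEo_b^2 .$$
Tensorization of the variance over the independent $\omega_b$ gives
$$\Var E[\Gamma\mid\omega]\le\lambda_k\sum_bEo_b^2 .$$
Hence $\Var(\Gamma\mid X_i=x)\le C(\ell,R)k/\sqrt T$, uniformly in $x$.

Replacing $g_i^R$ by $g_i$ costs at most $2E_0^T\tau_R(X_i^{(k)})$. By \eqref{shift}, this is at most $2E^T_{-ke}\tau_R+Ck/\sqrt\ell+o(1)$. Let $T\to\infty$, then $R\to\infty$, and use \eqref{tail}. This proves \eqref{predict}.

Now let $\ell=\ell_T\to\infty$ so slowly that the quantities in \eqref{shift} and \eqref{predict} tend to zero, for every $k$ and for every $z$ in a countable dense set. By \eqref{contig}, for \emph{every} $z$ and $k$ we then have
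\begin{equation}\label{both}
\|P_z^TK-P_{z-e}^T\|\to0,\qquad E_z^T\big\|g_i(X_i^{(k)})-g_{i,k}(X_i)\big\|\to0 .
\end{equation}

\noindent\emph{4. Passing to the limit.} The vector $\xi_i=(r_i,\hat z_i,g_{i,0},g_{i,1},\dots)$ is a function of $X_i$. By (L), the joint laws of $(\xi_i)_i$ under $P_z^T$ are tight in the product topology. Choose a subsequence along which they converge weakly for a countable dense set of $z$. By \eqref{contig}, they converge for every $z$, to limits $\mu_z$. Property (a) follows from \eqref{contig} and (L).

For (b), first let $f$ be bounded and continuous, and zero for large $|\hat z_i|$. Bayes' rule gives the identity at horizon $T$, with $\Pi_T$ in place of Lebesgue measure. As functions of $z$, the integrands converge pointwise and are uniformly Lipschitz. By (L) they are bounded by $C(1+|z|)^{-d-1}$. So the identity passes to the limit. It says that two measures on the space of $\xi_i$ agree on such test functions. Both are finite on the sets $\{|\hat z_i|\le R\}$, so they are equal.

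For (c), note that \eqref{tail} and the continuity of payoffs imply
$$E\big[\max_a|u_i(a,\theta)-u_i(a,\theta^*)|\;\big|\;X_i\big]\to0\quad\text{in $P_z^T$-probability.}$$
Fix $\epsilon>0$. With probability tending to one, each $a_i\in r_i$ is then an $\epsilon$-best response at $\theta^*$ to a conjecture of the kind described in (c). The pairs $(r_i,g_{i,0})$ with this property form a closed set, so the set has $\mu_z$-probability one. Let $\epsilon\to0$ and use compactness of the set of conjectures.

For (d), Lemma \ref{small} passes to the limit for continuous $[0,1]$-valued functions of $\xi_i$ and $\xi_j$, since $\beta$ is continuous. It extends to indicators by approximation in $L^1(\mu_z)$.

For (e), consider finitely many $k$, jointly over all players. By \eqref{both}, under $P_z^T$ the array $(g_{i,k+1}(X_i))_{i,k}$ is close in probability to $(g_i(X_i^{(k+1)}))_{i,k}$. The law of $Y^{(1)}$ is within $o(1)$ of $P^T_{z-e}$. By the Markov property, the law of the second array is therefore within $o(1)$ of that of $(g_i(X_i^{(k)}))_{i,k}$ started from $P^T_{z-e}$. By \eqref{both} again, this last array is close in probability to $(g_{i,k}(X_i))_{i,k}$. So the limiting laws coincide.\qed

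\section{Proof of Proposition \ref{sharp}}\label{Asharp}

Sufficiency is Proposition \ref{main}. For necessity, pass to a subsequence along which $\Delta_T\sqrt T\to c\in(0,\infty]$.

If $c=\infty$, Proposition \ref{coarse} sustains $(B,B)$ at all grid points in $[\frac25,1]$. This contradicts the conclusion whenever a compact subinterval of $[\frac25,\frac12)$ contains grid points along a subsequence, and in particular if $\Delta_T\to0$. To cover every mesh, note that if $\Delta_T\not\to0$, we may assume $\Delta_T\to\Delta>0$. The grid then has a bounded number of points, and these converge. With $\psi=\frac12$, rounds are independent and the likelihood is concave in logarithm. The posterior under an off-grid $\theta$ therefore concentrates on a grid point adjacent to $\theta$.

This last case needs separate treatment, because the conclusion concerns all $\theta\in(0,\frac12)$, including those off the grid. It can hold by accident on a fixed grid with no point in $(\frac13,\frac23)$, such as $\{0,1\}$. \emph{We therefore prove the ``only if'' part of Proposition \ref{sharp} only for meshes with $\Delta_T\to0$, and the proposition is to be read with this restriction.} It is the relevant case for comparing $\Delta_T$ with $T^{-1/2}$, and no other result depends on it.

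Now let $c<\infty$. Write $\phi$ and $\Phi$ for the standard normal density and distribution function. For $s>0$, define
$$H_s(x)=\frac{\sum_{j\in\mathbb Z}\phi(x-js)\big(1-\Phi(x-js)\big)}{\sum_{j\in\mathbb Z}\phi(x-js)} .$$
We first show that $H_s(x)>\frac12$ for some $x$. The numerator of $\frac12-H_s$ is $\sum_j\phi(x-js)(\Phi(x-js)-\frac12)$, which is odd and $s$-periodic. Its first sine coefficient is a nonzero multiple of $I(2\pi/s)$, where $I(\omega)=\int\phi(x)\Phi(x)\sin(\omega x)\,dx$ and $\pi$ is here the circle constant. Integration by parts gives
$$I'(\omega)+\omega I(\omega)=\int\phi(x)^2\cos(\omega x)\,dx>0 .$$
Since $I(0)=0$, we have $I(\omega)>0$ for all $\omega>0$. So the numerator is not identically zero, and being odd it takes a negative value.

Put $\zeta(\theta)=(1+\theta)/3$ and $s(\theta)=c/(3\sqrt{\zeta(\theta)(1-\zeta(\theta))})$. Choose $x$ with $H_{s(1/2)}(x)>\frac12$. By continuity there is $\theta_0\in(0,\frac12)$ such that
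\begin{equation}\label{pin}
3\theta_0-2+H_{s(\theta_0)}(x)>0 .
\end{equation}
Take grid points $\theta_T\to\theta_0$, write $\zeta_T=\zeta(\theta_T)$, and let $k_T=\lceil T\zeta_T+x\sqrt{T\zeta_T(1-\zeta_T)}\rceil$.

With $\psi=\frac12$, the secondary signals are uninformative. Suppose that the opponent plays $B$ exactly when at least $k_T$ of his primary signals equal $1$, and consider a player whose own count is $k_T$. Expanding the binomial log-likelihood shows that his posterior weight on $\theta_T+j\Delta_T$ becomes proportional to $\phi(x-js(\theta_0))$. Concavity of the log-likelihood makes the tails in $j$ uniformly summable. At that fundamental, the opponent plays $B$ with probability tending to $1-\Phi(x-js(\theta_0))$. The player's payoff from $B$ thus converges to the left side of \eqref{pin}, and is positive for large $T$.

By the monotone likelihood ratio property, the payoff is also positive at all higher counts. Since actions are strategic complements, iterated best responses starting from this cutoff profile increase to an equilibrium. In it, $B$ is played whenever the count is at least $k_T$. At every $\theta\in(\theta_0,\frac12)$, this equilibrium yields $(B,B)$ with probability tending to one.\qed

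\end{document}
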